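# A SHORT PROOF OF NAZARETH'S ANALOGUE OF DIXON'S AND POWELL'S THEOREMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nazareth redefined the search directions of the Broyden $\beta$-class so that the iterates and BFGS matrices do not depend on the parameters, provided the steps are chosen unambiguously. The line searches need not be exact. We prove his theorem from one identity, which removes the parameters from the recurrence and shows that the directions also agree in length and sign. For a quadratic function and a symmetric initial matrix, we deduce that every member of the modified class generates the three-term-recurrence (TTR) directions for as long as its updates are defined.

## 1. Introduction

We consider variable metric methods for minimizing a differentiable function $f(x)$, $x \in R^n$, with updates from the $\beta$-class of Broyden, 1970. Let $g_k$ be the gradient at $x_k$, and put $\delta x_k = x_{k+1}-x_k$ and $\delta g_k = g_{k+1}-g_k$. When $\delta g_k^T\delta x_k \neq 0$, the approximation $H_k$ to the inverse Hessian is updated by

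$$H_{k+1} = H_{k+1}^{BFGS} + \beta_k w_k w_k^T \tag{1.1a}$$

$$H_{k+1}^{BFGS} = M_k H_k M_k^T + \rho_k\, \delta x_k \delta x_k^T \tag{1.1b}$$

$$w_k = H_k\delta g_k - \rho_k(\delta g_k^T H_k \delta g_k)\,\delta x_k \tag{1.1c}$$

where $\beta_k$ is a real parameter, $\rho_k = 1/\delta g_k^T\delta x_k$ and $M_k = I - \rho_k\,\delta x_k\delta g_k^T$.

Dixon, 1972, showed that the conventional methods of this class produce the same points from the same start when line searches are exact and unambiguously resolved. Powell, 1972, showed under similar conditions that the matrices $H_k^{BFGS}$ agree too. More recent treatments of the relation between members of the class, such as Ek & Forsgren, 2018, Lemma 3.2, and Bourhis et al., 2026, Theorem 3.1, also assume exact line searches. Nazareth, 1982, Theorem 2.1, obtained both conclusions without that assumption by searching along $-w_k$. His is the theorem that we prove here.

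Nazareth's proof is an induction with two parts. The matrices are handled by the cancellation $M_kw_{k-1}w_{k-1}^TM_k^T=0$, which he carries over from the exact case. The directions are handled by a separate geometric argument, which determines them up to a scalar. We keep his cancellation but apply it on one side only. Since $w_k=M_kH_k\delta g_k$, it then settles directions and matrices together, and the geometric argument is not needed.

This factorization of $w_k$ is elementary and we claim no novelty for it. Related product forms of the $\beta$-class are used by Vlček & Lukšan, 2009. The full text of the journal version, Nazareth, 1986, was not available to us, so our comparisons are with the 1982 proof, the only one we know. No earlier result is assumed in the proofs below.

## 2. Main Results

With exact line searches, the conventional direction $-H_{k+1}g_{k+1}$ is a multiple of $w_k$, see Shanno & Kettler, 1970. This motivates Nazareth's method, in which, whatever the line search,

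$$d_1 = -H_1g_1, \qquad d_{k+1} = -w_k, \quad k\ge 1, \tag{2.1}$$

$$x_{k+1} = x_k + \lambda_k d_k . \tag{2.2}$$

We put $H_1^{BFGS}=H_1$ and adopt the following conventions.

1. The steps are *unambiguous*: $\lambda_k$ is given by a fixed rule in terms of $f$, $k$ and the quantities $x_j$, $d_j$, $H_j^{BFGS}$, $j\le k$. This covers prescribed values of $\lambda_k$, prescribed steps along normalized directions, and any deterministic line search along $d_k$.

2. The method stops if the rule supplies no step, or if $\delta g_k^T\delta x_k=0$, so that (1.1) is undefined. In particular, it stops if $d_k=0$.

3. The $\beta_k$ are arbitrary and may be chosen as the method proceeds.

**Theorem 2.1:** Let $f$ be differentiable, and let $x_1$, an $n\times n$ matrix $H_1$ and an unambiguous step rule be given. In the method defined by (1.1), (2.1) and (2.2), the points $x_k$, the vectors $d_k$ and the matrices $H_k^{BFGS}$ are independent of the parameters $\beta_1,\beta_2,\ldots$. So is the iteration, if any, at which the method stops.

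**Proof:** Consider any iteration $k$ at which the update is made. By the definition of $M_k$,

$$M_k\delta x_k=0, \qquad w_k = M_kH_k\delta g_k .$$

If $k\geq 2$, the nonzero step $\delta x_k$ is a multiple of $w_{k-1}$, so $M_kw_{k-1}=0$. Multiplying $H_k=H_k^{BFGS}+\beta_{k-1}w_{k-1}w_{k-1}^T$ on the left by $M_k$ gives

$$M_kH_k = M_kH_k^{BFGS}, \tag{2.3}$$

which holds for $k=1$ as well. Therefore

$$d_{k+1} = -M_kH_k^{BFGS}\delta g_k, \qquad H_{k+1}^{BFGS} = M_kH_k^{BFGS}M_k^T+\rho_k\,\delta x_k\delta x_k^T . \tag{2.4}$$

Here $\delta x_k$, $\delta g_k$, $\rho_k$ and $M_k$ depend only on $x_k$ and $x_{k+1}$. Thus (2.2) and (2.4), with the step rule and the stopping test, form a recurrence for $(x_k,d_k,H_k^{BFGS})$ that starts from $(x_1,-H_1g_1,H_1)$ and contains no $\beta_j$. This completes the proof.

Nazareth's theorem is the conclusion for $x_k$ and $H_k^{BFGS}$ when $H_1$ is positive definite and the directions do not vanish. His proof places $d_{k+1}$ in the span of $H_k^{BFGS}\delta g_k$ and $\delta x_k$ and intersects that span with the hyperplane orthogonal to $\delta g_k$, once for $d_2$ and again in the inductive step. This identifies the line of search but not the length or sign of $d_{k+1}$. Formula (2.4) gives the vector itself. Hence no normalization is required, and a direction that vanishes for one choice of parameters vanishes for all.

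## 3. Specialization to Quadratic Functions

The recurrence (2.4) also yields Nazareth's second result, which he stated for $\beta_k=0$. For a symmetric matrix $H$, the TTR method of Nazareth, 1977, takes $d_1=-Hg_1$ and

$$d_{k+1} = -H\delta g_k + \rho_{k-1}(\delta g_{k-1}^TH\delta g_k)\,\delta x_{k-1} + \rho_k(\delta g_k^TH\delta g_k)\,\delta x_k , \tag{3.1}$$

where the middle term is omitted for $k=1$.

**Theorem 3.1:** Apply the method of Section 2, with any parameters and with $H_1=H$ symmetric, to a quadratic function with Hessian $A$. If the first $k$ updates are defined, then $d_1,\ldots,d_{k+1}$ are mutually conjugate with respect to $A$, $H_{k+1}\delta g_j=\delta x_j$ for $j\le k$, and $d_{k+1}$ is given by (3.1).

**Proof:** Since $\delta g_j=A\delta x_j$, conjugacy of the steps means that $\delta g_i^T\delta x_j=0$ for $i\ne j$. Put

$$P_k = I-\sum_{j=1}^{k}\rho_j\,\delta x_j\delta g_j^T, \qquad P_0=I .$$

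Suppose that $d_1,\ldots,d_k$ are conjugate and that, as in Nazareth, 1982,

$$H_k^{BFGS} = P_{k-1}HP_{k-1}^T+\sum_{j=1}^{k-1}\rho_j\,\delta x_j\delta x_j^T . \tag{3.2}$$

Both statements hold for $k=1$. Conjugacy gives

$$M_k\delta x_j=\delta x_j \ \ (j<k), \qquad M_kP_{k-1}=P_k, \qquad P_{k-1}^T\delta g_k=\delta g_k, \qquad P_k^T\delta g_j=0 \ \ (j\le k).$$

Substituting (3.2) into (2.4), we obtain (3.2) with $k+1$ in place of $k$, and

$$d_{k+1} = -P_kH\delta g_k = -H\delta g_k+\sum_{j=1}^{k}\rho_j(\delta g_j^TH\delta g_k)\,\delta x_j . \tag{3.3}$$

Hence $\delta g_j^Td_{k+1}=0$ for $j\le k$, which completes the induction.

For $j\le k$, formula (3.2) at $k+1$ gives $H_{k+1}^{BFGS}\delta g_j=\delta x_j$. Also $w_k^T\delta g_j=-d_{k+1}^T\delta g_j=0$, so $H_{k+1}\delta g_j=\delta x_j$.

Finally, let $j\le k-2$. By (3.3) at index $j$, the vector $H\delta g_j$ lies in the span of $\delta x_1,\ldots,\delta x_{j+1}$, and so is orthogonal to $\delta g_k$. Since $H$ is symmetric, the terms with $j\le k-2$ in (3.3) vanish, leaving (3.1). This completes the proof.

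The closing paragraph of Nazareth, 1982, remarks that updates other than BFGS would reproduce the TTR vectors in direction only. Theorem 3.1 corrects this remark: with the directions (2.1), the lengths agree as well.
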